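\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\De}{\nabla_{\!\varepsilon}}
\newcommand{\en}{\mathfrak{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\pp}[2]{\langle\!\langle #1,\,#2\rangle\!\rangle}
\newcommand{\av}[1]{\langle #1\rangle}
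\DeclareMathOperator{\dv}{div}

\title{The Sharp-Interface Limit of a Stabilized SAV Scheme at Large Time Steps:
Curvature Flow with a Memory Pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy-stable phase-field schemes are often run with time steps far larger than
those covered by error estimates. We determine the interface motion that is then
computed by the stabilized scalar auxiliary variable (SAV) scheme of Li, Sun, Song
and Guo for softmax Cahn--Hilliard segmentation. We study the time-discrete scheme
on the torus in dimensions two and three, with Lipschitz image data and suitably
smoothed initial contours. The step $\tau\in(0,\infty]$ is arbitrary, provided that
the stabilization constant exceeds an explicit bound which depends on $\tau$ but
not on the interface width. As the width tends to zero, subsequences of the
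iterates converge, for all times and through singularities, to an integral varifold
solution of a forced mean curvature flow with an explicit mobility. The limit law
contains a term that is absent from the model: a uniform outward pressure, produced
by the drift of the auxiliary variable, which records the past motion of all
interfaces. Without image force, we prove weak--strong uniqueness for this law. In
the same setting, speckle of arbitrarily small volume in one channel can make two
separated balls in another channel grow until they touch, while the original energy
increases. Centering the stabilizer, or resetting or omitting the auxiliary
variable, removes the pressure. Without image force, the limits are then Brakke flows.
\end{abstract}

\section{Introduction}

Phase-field methods replace a contour by a layer of small width $\ep$ and move it
by a stiff gradient flow. Convex splitting~\cite{Eyre}, linear
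stabilization~\cite{ShenYang} and the scalar auxiliary variable (SAV)
method~\cite{SXY} give schemes that decrease an energy for every time step. Error
estimates such as~\cite{ShenXu} require a step that is small on the relaxation time
of the layer. Much of the appeal of these schemes, however, lies in taking steps
that are not small on this scale.

A clear example is the segmentation method of Li, Sun, Song and Guo~\cite{LSSG}. It
couples several Cahn--Hilliard energies through a softmax fitting term, evolves them
by a mixed $L^2$--$H^{-1}$ flow, and discretizes the flow by a stabilized SAV
scheme. Its purpose is to keep adjacent structures apart where the image force
nearly vanishes. The authors prove that a modified energy decreases, and they report
good segmentations for steps up to $\tau=10^4$. This leaves two questions. Which
geometric evolution does the algorithm compute at such steps? Does that evolution
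keep neighboring structures apart?

Several effects of large steps are known. Xu, Li, Wu and Bousquet~\cite{XLWB}
rewrite convex splitting as an implicit scheme with a reduced step. Li and
Wang~\cite{LiWang} exhibit delays and increments of the wrong sign for a range of
energy-stable schemes. Bouchriti, Pierre and Alaa~\cite{BPA} show that limit points
of SAV sequences solve a modified stationary equation. Closest to our question,
Dondl, Onwunta, Striet and Wojtowytsch~\cite{DOSW} prove upper bounds on the speed
of convex splitting for the Allen--Cahn equation. They find an effective step of
order $\ep^2$, and for a special nonsmooth potential they relate the scheme to
thresholding.

In continuous time, the Allen--Cahn equation converges to a Brakke flow by a theorem
of Ilmanen~\cite{Ilm93}. Sato~\cite{Sato} and Mugnai and R\"oger~\cite{MR08,MR11}
gave proofs of this type without a comparison principle, based on a theorem of
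R\"oger and Sch\"atzle~\cite{RS}. The mixed flow is the Cahn--Hilliard/Allen--Cahn
equation of Karali and Katsoulakis~\cite{KK}, who derived mean curvature flow with
an effective mobility from it. Kn\"uttel~\cite{Kn} proved its convergence to weak
solutions on arbitrary time intervals. These results do not apply when the step is
comparable to the relaxation time or larger, since the iterates then do not
approximate the differential equation.

We pass to the sharp-interface limit directly in the scheme. Suppose that the
channels $a=1,\dots,K$ occupy sets $A_a(t)$ with smooth disjoint boundaries, mean
curvatures $\varkappa_a$ and outer normal velocities $V_a$. The limit law for the
scheme of~\cite{LSSG} is then
\begin{equation}\label{eq:law}
\begin{gathered}
\theta V_a=-\sigma\varkappa_a-g_a+p(t),\qquad p=\frac{\alpha\rho}{2S},\\
\rho'=\frac{\theta_0}{4S}\sum_a\int_{\partial A_a}V_a^2,\qquad
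S^2=C_0-\frac\alpha2\sum_a|A_a|.
\end{gathered}
\end{equation}
Here $g_a$ is the image force, $\alpha$ is the stabilization constant, $C_0$ is the
SAV shift, and $\sigma,\theta_0,\theta$ are given in~\eqref{eq:constants}. The
pressure $p$ acts like the balloon force of Cohen~\cite{Cohen}, but it is created by
the discretization. To our knowledge the law~\eqref{eq:law} is new.

The main results are the following. All of them concern the time-discrete scheme on
the torus in dimension two or three, under the assumptions (A1)--(A3) below on the
data, the stabilization constant and the initial values.
\begin{itemize}
\item For every $\tau\in(0,\infty]$, subsequences of the iterates converge for all
times to a weak solution of~\eqref{eq:law} (Theorem~\ref{thm:main}). The full
softmax coupling is included. We assume neither smoothness of the limit nor
convergence of the energy to its perimeter. The pressure is positive as soon as any
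phase has moved.
\item Without image force and for well-prepared data, the whole family converges to
the classical solution of~\eqref{eq:law} as long as one exists
(Theorem~\ref{thm:unique}). In this setting the pressure can close the gap between
two separated structures, for every admissible $\tau$, $\alpha$ and $C_0$
(Theorem~\ref{thm:gap}).
\item Each of three simple changes to the scheme removes the pressure. Without image
force the limit is then a Brakke flow, and $\tau$ affects only its speed
(Theorem~\ref{thm:cure}). This includes the standard stabilized Allen--Cahn scheme,
whose effective time step we determine exactly.
\end{itemize}

Section~\ref{sec:motivation} describes the scheme and the origin of the pressure.
Section~\ref{sec:main} formulates the limit problem and proves convergence and
uniqueness. Section~\ref{sec:algorithms} draws the consequences for the algorithm,
and Section~\ref{sec:conclusion} concludes.

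\section{Motivation and Background}\label{sec:motivation}

\subsection{The Scheme and Its Scaling}

Let $\Omega=(\R/\mathbb Z)^d$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm
and inner product of $L^2(\Omega)$, and $\|\cdot\|_1$ for the $L^1$ norm. For vector
functions these include a sum over the channels. Put
\[
h(s)=s(1-s),\qquad W=\tfrac12h^2,\qquad\text{so that}\quad W'=hh',\quad W''=1-6h .
\]
With $\De=\ep\nabla$, the energy density, the chemical potential and the discrepancy are
\[
\en(u)=\tfrac12|\De u|^2+W(u),\qquad w(u)=-\ep^2\Delta u+W'(u),\qquad
\zeta(u)=|\De u|^2-h(u)^2 .
\]
For $U=(u_1,\dots,u_K)$, an image $I$ and distance priors $D_a$, the model
of~\cite{LSSG} uses
\[
\Phi_a(U)=\frac{\exp(\beta u_a)}{\sum_b\exp(\beta u_b)},\qquad
c_a=\frac{\int I\,\Phi_a(U)}{\int\Phi_a(U)},\qquad e_a=(I-c_a)^2+\gamma_aD_a,
\]
\[
E(U)=\sum_a\int_\Omega\en(u_a)+\ep E_{\rm data}(U),\qquad
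E_{\rm data}(U)=\lambda\sum_a\int_\Omega\Phi_a(U)e_a .
\]
The $L^2$ gradient of $E_{\rm data}$ is
$F_a(U)=\lambda\sum_be_b\,\partial_a\Phi_b=\lambda\beta\Phi_a\sum_b\Phi_b(e_a-e_b)$.

We allow the stabilizer to be centered at a point $m$. Set
$N(s)=W(s)-\frac\alpha2(s-m)^2$ and $J=(1-\kappa\ep^2\Delta)^{-1}$, and
\[
(S^n)^2=C_0+\sum_a\int_\Omega N(u_a^n)+\ep E_{\rm data}(U^n),\qquad
B_a^n=N'(u_a^n)+\ep F_a(U^n).
\]
With $z^n=U^{n+1}-U^n$ and $r^0=S^0$, the scheme is
\begin{equation}\label{eq:scheme}
\tau^{-1}Jz_a^n-\ep^2\Delta u_a^{n+1}+\alpha(u_a^{n+1}-m)+\frac{r^{n+1}}{S^n}B_a^n=0,
\qquad r^{n+1}-r^n=\frac{(B^n,z^n)}{2S^n}.
\end{equation}
For $m=0$ this is the scheme of~\cite[Section~4.3]{LSSG}, with the periodic boundary
conditions of an FFT implementation. Indeed, an image of side $L$ with layer width
$\ep_0$ and mobility $1-\Delta$ rescales to $\ep=\ep_0/L$ and $\kappa=\ep_0^{-2}$.
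Thus $\ep\to0$ means that the image grows while $\ep_0$, $\tau$ and $\alpha$ stay
fixed. The shift is proportional to the volume of the image, and the fidelity weight
$\ep\lambda$ balances the fitting term against the perimeter. The choice $\kappa=0$
gives the Allen--Cahn mobility.

We make the following assumptions throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $d\in\{2,3\}$, $I$ and $D_a$ are Lipschitz, $\gamma_aD_a\ge0$, $\beta>0$,
$\kappa,\lambda\ge0$, $m\in[0,\frac12]$ and $\tau\in(0,\infty]$.
\item $C_0+K\min_\R N>0$ and $\alpha\ge2$. If $\kappa>0$, then also
$\kappa\alpha^2(2\alpha-3)>12\tau^{-1}(\alpha+\tau^{-1})$.
\item $U^0$ is smooth with values in $[0,1]^K$, and
\[
E(U^0)+\|w(U^0)\|_1\le C\ep,\qquad |\De U^0|+\ep^2|\Delta U^0|\le C .
\]
\end{enumerate}
The numbers $\tau^{-1}$ and $\lambda$ may depend on $\ep$ if they converge. In that
case (A2) and all statements about the limit refer to their limiting values. For
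$\kappa=1$, the condition on $\alpha$ holds whenever $\alpha\ge4$ and $\tau\ge1$.
Assumption (A3) holds for indicator functions of sets of finite perimeter, mollified
at scale $\ep$. Constants $C$ never depend on $\ep$ or $n$.

Define
\[
\rho^n=\frac{r^n-S^n}{\ep},\quad G^n=F(U^n)+\frac{\rho^n}{S^n}B^n,\quad
P=\alpha+\tau^{-1}J-\ep^2\Delta,\quad \Pi_nz=\frac{(B^n,z)}{2(S^n)^2}B^n .
\]
Eliminating $r^{n+1}$ from~\eqref{eq:scheme} gives
\begin{equation}\label{eq:step}
(P+\Pi_n)z^n=-w(U^n)-\ep G^n .
\end{equation}
Since $P+\Pi_n$ is positive definite, each step is uniquely solvable. By elliptic
regularity the iterates lie in $C^2\cap H^3$.

\subsection{Limitations of Modified-Energy Stability}

Let $q(s)=(1+\exp(-s))^{-1}$ be the one-dimensional profile, so that $q'=h(q)$. Set
\begin{equation}\label{eq:constants}
\sigma=\frac16,\qquad j_\kappa=\int_\R q'\,(1-\kappa\partial_s^2)^{-1}q'\dd s,\qquad
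\theta_0=\frac\alpha6+\frac1{30},\qquad\theta=\theta_0+\frac{j_\kappa}{\tau}.
\end{equation}
Note that $0<j_\kappa\le j_0=\sigma$.

The following heuristic explains~\eqref{eq:law}; it is not used in the proofs. One
iteration moves an interface by $\ep^2V$, so $z\approx\ep Vq'$. The update of $r$ is
the linearization of the update of $S$. Hence $r-S$ gains in each step the quadratic
remainder
\[
\frac1{4S}\int(\alpha-W'')z^2\approx\frac{\ep^3\theta_0}{4S}\int_{\partial A}V^2 .
\]
After a number of steps of order $\ep^{-2}$ we have $r/S=1+\ep\rho/S$ with $\rho$ of
order one. The ratio $r/S$ therefore tends to $1$. However, it multiplies a potential
whose values at the wells differ by $N(0)-N(1)=\frac\alpha2(1-2m)$, and a tilt of
order $\ep$ between the wells competes with curvature. For $m=0$ the small error in
$r$ thus changes the motion at leading order.

\section{Main results}\label{sec:main}

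\subsection{Variational formulation of the limit}

We identify an integral $(d-1)$-varifold with its weight measure $\omega$ and write
$\bn$ for its unit normal, which is defined up to sign. Its mean curvature vector $H$
is defined by $\int(\dv X-\bn\cdot(\bn\cdot\nabla)X)\dd\omega=-\int H\cdot X\dd\omega$.

\begin{definition}[Weak solution]\label{def:weak}
Let $\chi_a\in C([0,\infty);L^1(\Omega;\{0,1\}))$, and let $\omega_a^t$, $t\ge0$, be
measures on $\Omega$ of bounded mass. Write $\omega_a=\omega_a^t\dd t$, compute $e_b$
from $\chi(t)$, and set $S^2=C_0-\frac\alpha2\sum_a\int(\chi_a-m)^2$. We call
$(\chi,\omega,\rho)$ a weak solution if there are fields $v_a,\nu_a,f_a$ and measures
$0\le\cD_a'\le2\cD_a$ on $\Omega\times[0,\infty)$ with the following properties.
\begin{enumerate}[label=(W\arabic*)]
\item For a.e.\ $t$, $\omega_a^t$ is an integral varifold with mean curvature $H_a$.
The fields $v_a\in L^2(\omega_a)$ and $\nu_a$ are normal, $|\nu_a|\le1$, and
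\[
\nabla\chi_a=-\nu_a\omega_a,\qquad\partial_t\chi_a=(v_a\cdot\nu_a)\,\omega_a .
\]
\item The motion law $\theta v_a=\sigma H_a+f_a+p\,\nu_a$ holds $\omega_a$-a.e., where
\[
|f_a|\le\frac{\lambda\beta}4\max_b|e_a-e_b|,\qquad
\sum_af_a\omega_a=\lambda\sum_be_b\nabla\Phi_b(\chi).
\]
\item For all $\varphi\in C_c^\infty(\Omega\times[0,\infty))$,
\begin{multline*}
\sigma\sum_a\Big[\int\varphi(\cdot,0)\dd\omega_a^0
+\int(\partial_t\varphi+v_a\cdot\nabla\varphi)\dd\omega_a\Big]\\
=\sum_a\Big[\int\varphi\,(\theta|v_a|^2-p\,v_a\cdot\nu_a)\dd\omega_a
+\int\varphi\dd\cD_a\Big]+\lambda\sum_b\int\varphi\,e_b\,\partial_t\Phi_b(\chi).
\end{multline*}
If $\lambda=0$, this balance holds for each channel separately.
\item The pressure is given by
\[
p=\frac{\alpha(1-2m)\rho}{2S},\qquad
\rho(t)=\sum_a\int_{\Omega\times[0,t]}\frac{\theta_0|v_a|^2\dd\omega_a+\dd\cD_a'}{4S}.
\]
\end{enumerate}
\end{definition}

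\begin{remark}[Defect measures]
Since $\cD_a\ge0$, (W3) is a Brakke inequality. The measure $\cD_a$ records energy
lost at singular events or in an initial layer, and $\cD_a'$ is the corresponding
contribution to the drift.
\end{remark}

\begin{remark}[The image force]
On an open set where only channel $a$ has an interface, (W2) gives $f_a=-g_a\nu_a$ with
$g_a=\lambda\sum_be_b\big(\Phi_b(\chi)|_{\chi_a=1}-\Phi_b(\chi)|_{\chi_a=0}\big)$.
This is the force in~\eqref{eq:law}. Where interfaces of several channels coincide,
(W2) prescribes the total force and bounds each share.
\end{remark}

\subsection{Energy Dissipation}

The mixed flow is of fourth order and has no comparison principle. We show that the
iterates nevertheless stay in a fixed interval, and that the drift has a sign. Put
\[
k_a^n=2\int_0^1(1-s)\,W''(u_a^n+sz_a^n)\dd s .
\]

\begin{proposition}[Uniform bounds and drift]\label{prop:bounds}
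For small $\ep$ and all $n$, we have $|U^n|+|\De U^n|+\ep^2|\Delta U^n|\le C$,
$k_a^n\le\alpha-\frac12$ and $0\le\rho^n\le\rho^{n+1}$. Moreover,
\begin{gather}
E(U^n)+2\ep S^n\rho^n\le E(U^0),\qquad
\sum_{n\ge0}\big(\|z^n\|^2+\|\De z^n\|^2\big)\le C\ep,\label{eq:energy}\\
4S^n(\rho^{n+1}-\rho^n)=\frac1\ep\sum_a\int(\alpha-k_a^n)(z_a^n)^2
+\frac2\ep(S^{n+1}-S^n)^2+O(\|z^n\|^2).\label{eq:drift}
\end{gather}
\end{proposition}

\begin{proof}
Let $\widetilde E^n=E(U^n)+(r^n)^2-(S^n)^2$. Testing~\eqref{eq:scheme} with $z^n$
gives, as in~\cite[Theorem~4.1]{LSSG},
\begin{equation}\label{eq:modified}
\widetilde E^{n+1}+\tfrac\alpha2\|z^n\|^2+\tfrac12\|\De z^n\|^2\le\widetilde E^n .
\end{equation}
Let $\ell=\sqrt{\alpha/6}\ge1/\sqrt3$ and $M=2\ell^3-\ell/2$. Since
$W'(\frac12+s)=2s^3-s/2$, we have for $|s|\le\ell$
\[
W''(\tfrac12+s)\le\alpha-\tfrac12,\qquad|W'(\tfrac12+s)|\le M,\qquad
|\alpha s-W'(\tfrac12+s)|\le\alpha\ell-M .
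\]
Call $U$ admissible if $|u_a-\frac12|\le\ell$ for all $a$. On admissible fields,
$\Phi_a$ and $S$ lie between positive constants. Hence $c_a$ and $S$ are Lipschitz
with respect to $L^1$, while $F$ and $B$ are bounded, and Lipschitz both in $L^1$ and
in $L^2$.

Suppose that $U^n$ is admissible and $\rho^n\ge0$, which is true for $n=0$. Then
\eqref{eq:modified} gives the first inequality in~\eqref{eq:energy}, so
$|G^n|\le C$. Testing~\eqref{eq:step} with $z^n$ gives $\|z^n\|\le C\ep^{1/2}$.
Therefore, in each channel and uniformly in $x$,
\begin{equation}\label{eq:perturbed}
(\alpha+\tau^{-1}J)z^n=\ep^2\Delta u^{n+1}-W'(u^n)+O(\ep^{1/2}).
\end{equation}
Let $\kappa>0$. Put $b_1=(1+\alpha\tau)^{-1}$, $b_2=(\kappa\alpha\tau)^{-1}$ and
$\hat J=(1-\kappa(1-b_1)\ep^2\Delta)^{-1}$. Comparing symbols shows that
$\alpha(\alpha+\tau^{-1}J)^{-1}=1-b_1\hat J$ and
$-b_1\hat J\ep^2\Delta=b_2(1-\hat J)$. Thus $\bar u=u-\frac12$ satisfies
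\[
(\alpha-\ep^2\Delta)\bar u^{n+1}=\alpha\bar u^n-W'(u^n)+b_1\hat JW'(u^n)
+b_2(1-\hat J)\bar u^{n+1}+O(\ep^{1/2}).
\]
The operator $\hat J$ is a contraction in $L^\infty$, so the maximum principle yields
\[
(\alpha-2b_2)\|\bar u^{n+1}\|_\infty\le\alpha\ell-(1-b_1)M+C\ep^{1/2}.
\]
The last condition in (A2) says exactly that $(1-b_1)M>2b_2\ell$. It implies
$\alpha>2b_2$, and $\|\bar u^{n+1}\|_\infty\le\ell$ for small $\ep$. If $\kappa=0$,
the same argument applies with $b_1=b_2=0$ and $\alpha+\tau^{-1}$ in place of
$\alpha$. So $U^{n+1}$ is admissible, and $k_a^n\le\alpha-\frac12$. By
\eqref{eq:perturbed}, $\ep^2\Delta u^{n+1}$ is bounded, and hence so is $\De u^{n+1}$.

Taylor's formula gives
\[
(S^{n+1})^2-(S^n)^2=(B^n,z^n)-\tfrac12\sum_a\int(\alpha-k_a^n)(z_a^n)^2+O(\ep\|z^n\|^2).
\]
Since $(B^n,z^n)=2S^n(r^{n+1}-r^n)$, this is~\eqref{eq:drift}. It follows that
$\rho^{n+1}\ge\rho^n$ for small $\ep$, which closes the induction. Finally
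$\widetilde E^n\ge0$, so summing~\eqref{eq:modified} completes~\eqref{eq:energy}.
\end{proof}

\subsection{Theoretical Analysis}

\subsubsection{Convergence to Weak Solutions}

The force $G^n$ does not vanish in the pure phases. To control its work we need an
$L^1$ bound on the increments, which improves on~\eqref{eq:energy} by a factor $\ep$.
Write $\Lambda=1-\ep^2\Delta$.

\begin{lemma}[$L^1$ bound for the increments]\label{lem:L1}
We have $\sum_{n\ge0}\|z^n\|_1^2\le C\ep^2$.
\end{lemma}

\begin{proof}
Let $R^n=w(U^n)+\ep G^n$. Then $R^{n+1}=R^n+\Lambda z^n+g^n$, where
\[
g^n=W'(U^{n+1})-W'(U^n)-z^n+\ep(G^{n+1}-G^n).
\]
We have $W''-1=-6h$ and $\|h(U^n)\|+\|z^n\|\le C\ep^{1/2}$. Also
$\ep(\rho^{n+1}-\rho^n)\le C\|z^n\|^2$ by~\eqref{eq:drift}. Hence
$\|g^n\|_1\le C\ep^{1/2}\|z^n\|$, and $\sum_n\|g^n\|_1^2\le C\ep^2$. By~\eqref{eq:step},
\[
R^{n+1}=T_nR^n+g^n,\qquad T_n=1-\Lambda(P+\Pi_n)^{-1}.
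\]
We compare $T_n$ with $\bar T=1-\Lambda P^{-1}=(\alpha-1+\tau^{-1}J)P^{-1}$.

For $\ep=1$ on $\R^d$, Wiener's lemma shows that $P^{-1}$ and $\bar T$ are
convolutions with $L^1$ kernels, which depend continuously on $\tau^{-1}$. The symbol
of $\bar T$ takes values in $[0,1-(\alpha+\tau^{-1})^{-1}]$. In the convolution algebra
$L^1(\R^d)$, the spectral radius is the supremum of the modulus of the symbol.
Rescaling and periodization do not increase $L^1$ norms. So there is $\delta<1$ such
that $\|\bar T^j\|_{L^1\to L^1}\le C\delta^j$ and $\|P^{-1}\|_{L^1\to L^1}\le C$ on $\Omega$.

Next, $\Lambda\le P+\Pi_n\le C\Lambda$. Hence every $T_n$ contracts the norm
$\|R\|_*=\|\Lambda^{-1/2}R\|$ by a factor $1-1/C$, and
$\|(P+\Pi_n)^{-1}R\|\le\|R\|_*$. Since $\Pi_n$ is bounded from $L^1$ to $L^\infty$, the
operator $T_n-\bar T=\Lambda(P+\Pi_n)^{-1}\Pi_nP^{-1}$ satisfies
$\|(T_n-\bar T)R\|_*\le C\|R\|_1$.

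Split $R^n=R_1^n+R_2^n$, where $R_1^0=R^0$, $R_2^0=0$ and
\[
R_1^{n+1}=\bar TR_1^n+g^n,\qquad R_2^{n+1}=T_nR_2^n+(T_n-\bar T)R_1^n .
\]
By (A3), $\|R^0\|_1\le C\ep$. Young's inequality for sequences gives first
$\sum_n\|R_1^n\|_1^2\le C\ep^2$ and then $\sum_n\|R_2^n\|_*^2\le C\ep^2$. The claim
follows from
\[
z^n=-P^{-1}R_1^n+(P+\Pi_n)^{-1}\big(\Pi_nP^{-1}R_1^n-R_2^n\big).\qedhere
\]
\end{proof}

From now on we regard all sequences as functions of time, equal to their $n$-th term
for $n\ep^2\le t<(n+1)\ep^2$. We write $U_\ep,S_\ep,\rho_\ep$ to distinguish them from
their limits, and we omit the channel index when we work in one channel. Put
\[
y=z/\ep,\qquad\omega_\ep^t=(\sigma\ep)^{-1}\en(u)\dd x,\qquad
\pp{\psi_1}{\psi_2}=\frac1\ep\int_0^T\!\!\int_\Omega\psi_1\cdot\psi_2,\qquad
\nn\psi^2=\pp\psi\psi .
\]
Here $T$ is arbitrary, and test functions are smooth with compact support in
$\Omega\times[0,T)$. For $n\ge1$, equation~\eqref{eq:step} reads
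\[
w(U^n)+\ep G^{n-1}=-(\alpha+\tau^{-1}J+\Pi_{n-1})z^{n-1}+W'(U^n)-W'(U^{n-1}),
\]
so that
\begin{equation}\label{eq:w}
\|w(U^n)+\ep G^{n-1}\|\le C\|z^{n-1}\| .
\end{equation}
Together with (A3),~\eqref{eq:energy} and $\|\De^2u\|=\|W'(u)-w(u)\|$, this gives
\begin{equation}\label{eq:norms}
\nn y+\nn{\De y}+\nn{h(u)}+\nn{\De u}+\nn{\De^2u}\le C,\qquad\nn{w(u)}\to0 .
\end{equation}
The bounds on $y$ and $\De y$ do not depend on $T$. The local dissipation is described
by the nonnegative quadratic density
\[
Q(\psi)=(\alpha-\tfrac k2)\psi^2+\tfrac12|\De\psi|^2
+\tau^{-1}\big(|J\psi|^2+\kappa|\De J\psi|^2\big).
\]

\begin{lemma}[Local energy balance and compactness]\label{lem:compact}
In each channel, for every test function $\varphi$,
\begin{equation}\label{eq:local}
\sigma\!\int\!\varphi(\cdot,0)\dd\omega_\ep^0+\sigma\!\iint\!\partial_t\varphi\dd\omega_\ep^t\dd t
-\pp{y}{\nabla\varphi\cdot\De u}=\frac1\ep\iint\varphi\,Q(y)+\pp y{\varphi G}+O(\ep).
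\end{equation}
Along a subsequence, $U_\ep(t)\to\chi(t)$ in $L^1$ locally uniformly in $t$, with
$\chi$ as in Definition~\ref{def:weak}. Moreover $\omega_\ep^t\rightharpoonup\omega^t$,
and $\rho_\ep(t)$ converges, for every $t\ge0$.
\end{lemma}

\begin{proof}
For $\varphi\in C^1(\Omega)$, integration by parts gives
\[
\int\varphi\big(\en(u+z)-\en(u)\big)
=\int\varphi\big(w(u)z+\tfrac12|\De z|^2+\tfrac k2z^2\big)-\ep\int z\,\nabla\varphi\cdot\De u .
\]
Insert~\eqref{eq:step} and integrate by parts again, using
$z=(1-\kappa\ep^2\Delta)Jz$ in the term $\varphi zJz$. We obtain
\begin{equation}\label{eq:onestep}
\int\varphi\big(\en(u+z)-\en(u)\big)
=-\int\varphi\,Q(z)-\ep\int z\,(\nabla\varphi\cdot\De u+\varphi G)+\mathrm{err}_n,
\end{equation}
where
$|\mathrm{err}_n|\le C\|\varphi\|_{C^1}(\ep\|z^n\|^2+\ep\|\De z^n\|^2+\|z^n\|_1^2)$.
By~\eqref{eq:energy} and Lemma~\ref{lem:L1}, these errors sum to $O(\ep^2)$. Apply
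\eqref{eq:onestep} to $\varphi(\cdot,t)$, divide by $\ep^3$ and integrate in $t$. This
proves~\eqref{eq:local}.

By~\eqref{eq:onestep},~\eqref{eq:norms} and Lemma~\ref{lem:L1}, the function
$t\mapsto\int\varphi\dd\omega_\ep^t$ has uniformly bounded variation on $[0,T]$ for
each $\varphi\in C^1(\Omega)$. Helly's theorem applies to these functions, for a
countable dense set of $\varphi$, and to $\rho_\ep$. Lemma~\ref{lem:L1} also gives
$\|U_\ep(t)-U_\ep(t')\|_1\le C(|t-t'|+\ep^2)^{1/2}$. Finally $u=\Theta(u)+W'(u)$ with
$\Theta(s)=3s^2-2s^3$. Here $\|W'(u)\|\le C\|h(u)\|\le C\ep^{1/2}$ and
\begin{equation}\label{eq:MM}
|\nabla\Theta(u)|\dd x=6|h(u)\nabla u|\dd x\le\omega_\ep^t .
\end{equation}
Compactness in $BV$ and the Arzel\`a--Ascoli argument complete the proof.
\end{proof}

In particular, $S_\ep$ and the fitting costs $e_b$ converge locally uniformly. We pass
to further subsequences without comment. The geometric input is the following result.

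\begin{theorem}[{R\"oger--Sch\"atzle~\cite[Theorems~4.1 and~5.1, Proposition~4.9]{RS}}]
\label{thm:RS}
Let $d\in\{2,3\}$ and $u_\ep\in C^2(\Omega)$. Suppose that
$\ep^{-1}\int\en(u_\ep)+\ep^{-3}\|w(u_\ep)\|^2\le C$ and
$(\sigma\ep)^{-1}\en(u_\ep)\dd x\rightharpoonup\omega$ as $\ep\to0$. Then $\omega$ is
an integral varifold, $\ep^{-1}\|\zeta(u_\ep)\|_1\to0$, and
$\ep^{-1}\De u_\ep\otimes\De u_\ep\dd x\rightharpoonup\sigma\,\bn\otimes\bn\,\omega$.
\end{theorem}

The statement in~\cite{RS} is local and uses wells at $\pm1$. It takes the above form
after replacing $u$ by $2u-1$ and $\ep$ by $\sqrt2\,\ep$.

\begin{lemma}[Integrality and equipartition]\label{lem:equi}
For a.e.\ $t$, $\omega^t$ is an integral varifold. On $\Omega\times[0,T]$,
\[
\frac1\ep\iint|\zeta(u)|\to0,\qquad\nn{\zeta(u)}\to0,\qquad
\frac1\ep\De u\otimes\De u\dd x\dd t\rightharpoonup\sigma\,\bn\otimes\bn\,\omega .
\]
\end{lemma}

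\begin{proof}
Theorem~\ref{thm:RS} cannot be applied to $u^n$ directly, because $w(u^n)$ is of order
$\ep$ in the pure phases. For $n\ge1$ we therefore set
$\tilde u=u^n+\ep\Lambda^{-1}G^{n-1}\in C^2$. Then
$|\tilde u-u^n|+|\De(\tilde u-u^n)|\le C\ep$. So the densities $\ep^{-1}\en$,
$\ep^{-1}\zeta$ and $\ep^{-1}\De u\otimes\De u$ change by $O(\ep^{1/2})$ in $L^1$.
Since $-\ep^2\Delta+W''=\Lambda-6h$,
\[
w(\tilde u)=w(u^n)+\ep G^{n-1}-6\ep\,h(u^n)\Lambda^{-1}G^{n-1}+O(\ep^2).
\]
By~\eqref{eq:w}, $\|w(\tilde u)\|^2\le C\|z^{n-1}\|^2+C\ep^3$. Hence the function
$L_\ep(t)=\ep^{-3}\|w(\tilde u)\|^2$ is bounded in $L^1(\ep^2,T)$.

We conclude as in~\cite{MR08}. By Fatou's lemma, $\liminf L_\ep(t)<\infty$ for a.e.\
$t$, and at these times Theorem~\ref{thm:RS} gives integrality. Fix a test field and
$L>0$. The errors at time $t$ in the first and third assertions are uniformly bounded.
After multiplication by the indicator of $\{L_\ep\le L\}$, they tend to zero for a.e.\
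$t$ by Theorem~\ref{thm:RS}. The remaining times have measure at most $C/L+\ep^2$.
Dominated convergence and $L\to\infty$ prove both assertions. The second one follows
from the first because $\zeta(u)$ is bounded.
\end{proof}

The next lemma is the main step. It shows that $y$ behaves weakly like a translation
$-v\cdot\De u$ of the profile, even where the limit has higher multiplicity. Let $\cA$
be a linear combination of $-\ep^2\Delta$, $J$ and multiplication by $g(u)$, with $g$
continuous. Define $\av\cA$ by linearity from
\[
\av g=\int_0^1gh\dd s=\int_\R g(q)q'^2\dd s,\qquad
\av{-\ep^2\Delta}=\av{-W''}=\frac1{30},\qquad\av J=j_\kappa .
\]
Thus $\av1=\sigma$ and $\av P=\theta$.

\begin{lemma}[Averaging across the layer]\label{lem:average}
There is a normal field $v\in L^2(\omega)$ such that, for all such $\cA$ and all test
fields $X,Y$,
\begin{align}
\pp{Y\cdot\De u}{\cA(X\cdot\De u)}&\to\av\cA\int(X\cdot\bn)(Y\cdot\bn)\dd\omega,\label{eq:av1}\\
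\pp{y}{\cA(X\cdot\De u)}&\to-\av\cA\int X\cdot v\dd\omega.\label{eq:av2}
\end{align}
\end{lemma}

\begin{proof}
The measures $\ep^{-1}y\De u\dd x\dd t$ are locally bounded. By Lemma~\ref{lem:equi},
their limit satisfies $|\lim\pp y{X\cdot\De u}|\le C\|X\cdot\bn\|_{L^2(\omega)}$. The
Riesz theorem gives a normal field $v$ for which~\eqref{eq:av2} holds with $\cA=1$.

\textbf{Step 1: \eqref{eq:av1} for multiplication operators.}
Let $g$ be smooth with $\av g=0$. Then $\Psi(s)=h(s)^{-2}\int_0^sgh$ is smooth on $\R$,
and $h\Psi'+2h'\Psi=g$. Integration by parts and Lemma~\ref{lem:equi} give
\[
\pp{w(u)}{\varphi\,(h\Psi)(u)}
=\frac1\ep\iint\varphi\big[(h\Psi)'|\De u|^2+h^2h'\Psi\big]+O(\ep)
=\frac1\ep\iint\varphi\,g(u)|\De u|^2+o(1).
\]
The left side tends to zero by~\eqref{eq:norms}. Adding constants and approximating
uniformly, we obtain $\ep^{-1}g(u)|\De u|^2\rightharpoonup\av g\omega$ for all
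continuous $g$. If $0\le g\le1$, every limit of $\ep^{-1}g(u)\De u\otimes\De u$ lies
between $0$ and $\sigma\bn\otimes\bn\,\omega$ as a symmetric matrix. It is therefore
a scalar measure times $\bn\otimes\bn$, and we have just computed its trace. This
proves~\eqref{eq:av1}.

\textbf{Step 2: \eqref{eq:av2} for multiplication operators.}
We may assume $\av g=0$. By Step~1,
$\limsup|\pp y{g(u)X\cdot\De u}|\le C\av{g^2}^{1/2}$ for every continuous $g$. By
density we may thus also assume $g\in C_c^\infty(0,1)$. Now take
$\Psi(s)=h(s)^{-3}\int_0^sgh\in C_c^\infty(0,1)$, so that $h^2\Psi'+3W'\Psi=g$. We use
the corrector
\[
Z(u)=\Psi(u)\,\zeta(u)\,\De u .
\]
Since $\|Z(u)\|_1\le C\ep$ at all times, summation by parts in time gives
\[
\ep^{-2}\iint X\cdot\big(Z(u+z)-Z(u)\big)=O(\ep).
\]
The corrector is a smooth function of the bounded quantities $u$ and $\De u$. Hence
\[
Z(u+z)-Z(u)=2\Psi\,(\De u\cdot\De z-W'z)\De u
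+O\big(|\zeta|(|z|+|\De z|)+z^2+|\De z|^2\big).
\]
The remainder contributes at most $C\nn\zeta+C\ep$, which tends to zero. Therefore
\begin{equation}\label{eq:corrector}
\pp{\Psi\,X\cdot\De u}{\De u\cdot\De y-W'y}\to0 .
\end{equation}
We move the derivative off $y$. The identities $|\De u|^2=h^2+\zeta$,
$\ep^2\Delta u=W'-w$ and $(\De^2u)\De u=W'\De u+\frac12\De\zeta$ give
\[
\De\cdot\big(\Psi\,(X\cdot\De u)\De u\big)
=(h^2\Psi'+2W'\Psi)\,X\cdot\De u+\tfrac12\Psi X\cdot\De\zeta+o(1)
\]
in the norm $\nn\cdot$. Moreover
$|\pp y{\Psi X\cdot\De\zeta}|=|\pp{\De\cdot(y\Psi X)}{\zeta}|\le C\nn\zeta\to0$.
So~\eqref{eq:corrector} says that $\pp y{g(u)X\cdot\De u}\to0$, as required.

\textbf{Step 3: the Laplacian.}
Commuting $X$ with $-\ep^2\Delta$ or with $J$ changes $\cA(X\cdot\De u)$ by $O(\ep)$ in
$\nn\cdot$. We have $-\ep^2\Delta\De u=-W''(u)\De u+\De w$. After an integration by
parts, the pairing of $X\cdot\De w$ with $y$ or with $Y\cdot\De u$ tends to zero
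by~\eqref{eq:norms}. Steps~1 and~2 now apply with $g=-W''$.

\textbf{Step 4: the operator $J$.}
Let $\kappa>0$ and $\delta>0$. Choose $\psi\in C_c^\infty(\R)$ with
$\|q'-\psi+\kappa\psi''\|_{L^2(\R)}\le\delta$. Write $\psi=g(q)q'$ with
$g\in C_c^\infty(0,1)$. Then $|\av g-j_\kappa|\le\delta$. Let $g_1'=g$ and
$g_2=g_1-\kappa(gW'+g'h^2)$, so that $g_2'(q)q'=\psi-\kappa\psi''$. We compute
\[
(1-\kappa\ep^2\Delta)g_1(u)=g_2(u)+\kappa\big(g(u)w-g'(u)\zeta\big).
\]
The last term tends to zero in $\nn\cdot$. Applying $\De J$, which is uniformly bounded
on $L^2$, we find $g(u)\De u=J(g_2'(u)\De u)+o(1)$. By Step~1,
\[
\limsup\nn{J\De u-g(u)\De u}^2\le\lim\nn{(1-g_2'(u))\De u}^2
\le C\av{(1-g_2')^2}\le C\delta^2 .
\]
Apply Steps~1 and~2 to $g$ and let $\delta\to0$.
\end{proof}

\begin{theorem}[Sharp-interface limit]\label{thm:main}
Assume \textup{(A1)--(A3)}. Every sequence $\ep\to0$ has a subsequence along which the
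iterates of~\eqref{eq:scheme}, with $n=\lfloor t/\ep^2\rfloor$, converge to a weak
solution $(\chi,\omega,\rho)$ in the following sense:
\begin{itemize}
\item $U^n\to\chi(t)$ in $L^1(\Omega)$, locally uniformly in $t\ge0$;
\item $\ep^{-1}\en(u_a^n)\dd x\rightharpoonup\sigma\omega_a^t$ for every $t\ge0$;
\item $(r^n-S^n)/\ep\to\rho(t)$ for all but countably many $t$.
\end{itemize}
The pressure is bounded, and $p(t)\ge c(1-2m)\,t^{-1}\|\chi(t)-\chi(0)\|_1^2$ for some
$c>0$. If $\lambda=0$, then also
\begin{equation}\label{eq:rhobound}
2S\rho\le\sigma\sum_a\omega_a^0(\Omega).
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho$ be the right-continuous version of $\lim\rho_\ep$, and define $p$ by the
first formula in (W4).

\textbf{Step 1: transport of the phases.}
In the sense of distributions, $\nabla\chi=\lim6\ep^{-1}h(u)\De u$. By~\eqref{eq:MM},
$\nabla\chi=-\nu\omega$ with $|\nu|\le1$. Lemma~\ref{lem:equi} gives
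$|\int X\cdot\nu\dd\omega|\le C\|X\cdot\bn\|_{L^2(\omega)}$, so $\nu$ is normal.
Likewise, $\Theta(u+z)-\Theta(u)=6h(u)z+O(z^2)$ gives
$\partial_t\chi=\lim6\ep^{-1}h(u)y$. Hence $\partial_t\chi$ has a density in
$L^2(\omega)$.

It remains to identify this density; compare~\cite[Proposition~4.5]{MR08}. By
\eqref{eq:local} and Lemma~\ref{lem:L1}, the space-time divergence of $(v,1)\omega$ is a
Radon measure $\mathcal M$. Let $\Sigma$ be the reduced boundary of $\{\chi=1\}$ in
$\Omega\times(0,\infty)$. Then $\cH^d|_\Sigma=|\nabla_{x,t}\chi|\ll\omega$. Differentiate
$\omega$, $v\omega$ and $|\mathcal M|$ with respect to $\cH^d|_\Sigma$. At $\cH^d$-a.e.\
point of $\Sigma$, the ball of radius $s$ has $|\mathcal M|$-measure $O(s^d)$. At such a
point, the $d$-dimensional blow-ups of $(v,1)\omega$ converge to a positive multiple of
the constant vector $(v,1)$ times $\cH^d$ on the tangent plane. Their divergences have
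local mass $O(s)$, so the limit is divergence free. Hence $(v,1)$ is tangent to
$\Sigma$, that is, $\partial_t\chi+v\cdot\nabla\chi=0$.

\textbf{Step 2: the forces.}
From $\Lambda\nabla u=6h(u)\nabla u+\nabla w$ we get
$|\nabla u|\le\Lambda^{-1}|\nabla\Theta(u)|+|\Lambda^{-1}\nabla w|$. The data are
Lipschitz, so $\|\nabla G^n\|\le C(1+\|\nabla U^n\|)\le C\ep^{-1/2}$. By~\eqref{eq:w},
\[
\|\Lambda^{-1}\nabla w(u^n)\|\le C\ep^{1/2}+C\ep^{-1}\|z^{n-1}\|\qquad(n\ge1).
\]
The time integral of the right side is $O(\ep^{1/2})$, and the interval $[0,\ep^2)$
contributes $O(\ep^{3/2})$ to $\iint|\nabla u|$. The operator $\Lambda^{-1}$ is a
positive approximate identity. So by~\eqref{eq:MM}, the measures $|\nabla u|\dd x\dd t$
are locally bounded, and all their limits are at most $\omega$.

Since $|F_a|\le\lambda\beta\Phi_a(1-\Phi_a)\max_b|e_a-e_b|$, it follows that
$F_a\nabla u_a\rightharpoonup f_a\omega_a$, with the bound in (W2). The identity
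$\sum_aF_a\nabla u_a=\lambda\sum_be_b\nabla(\Phi_b(U))$ passes to the limit. Also
$\nabla N(\chi)=\frac\alpha2(1-2m)\nu\omega$. Therefore
\[
G\,\nabla u=\Big(1+\frac{\ep\rho_\ep}{S_\ep}\Big)F\,\nabla u
+\frac{\rho_\ep}{S_\ep}\nabla N(u)\rightharpoonup(f+p\nu)\,\omega .
\]

\textbf{Step 3: the motion law.}
Test~\eqref{eq:step} with $\ep^{-1}X\cdot\nabla u$ and integrate in time. The term with
$P$ equals $\pp y{P(X\cdot\De u)}$, and Lemma~\ref{lem:average} gives its limit. The term
with $\Pi_n$ is at most $C\ep^{-1}\int_0^T\|z\|_1\|\nabla u\|\dd t\le C\ep^{1/2}$, by
Lemma~\ref{lem:L1}. For the term with $w$ we use
$w(u)\nabla u=\dv(\en(u)\,\mathrm{Id}-\De u\otimes\De u)$ and Lemma~\ref{lem:equi}. With
Step~2, we obtain
\[
\theta\int X\cdot v\dd\omega
=-\sigma\int\big(\dv X-\bn\cdot(\bn\cdot\nabla)X\big)\dd\omega
+\int X\cdot(f+p\nu)\dd\omega .
\]
Localizing in time shows that, for a.e.\ $t$, $\omega^t$ has mean curvature
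$(\theta v-f-p\nu)/\sigma$. This completes (W1) and (W2).

\textbf{Step 4: the dissipation.}
Let $Q'(\psi)=(\alpha-k)\psi^2$, so that $0\le Q'\le2Q$. Let $\cQ$ and $\cQ'$ be the weak
limits of $\ep^{-1}Q(y)\dd x\dd t$ and $\ep^{-1}Q'(y)\dd x\dd t$. Define
\[
\cD=\cQ-\theta|v|^2\omega,\qquad\cD'=\cQ'-\theta_0|v|^2\omega .
\]
Expand $\ep^{-1}\iint\varphi\,Q(y+X\cdot\De u)$. In the terms that contain the bounded
factor $X\cdot\De u$, we may replace $k$ by $W''(u)$ at a cost $O(\ep)$, because
$|k-W''(u)|\le C\ep|y|$. After integration by parts, these terms equal
\[
\pp{2y+X\cdot\De u}{\cA(\varphi X\cdot\De u)}+o(1),\qquad
\cA=\alpha-\tfrac12W''(u)-\tfrac12\ep^2\Delta+\tau^{-1}J .
\]
Here $\av\cA=\theta$. For $Q'$ the operator is $\alpha-W''(u)$, with average $\theta_0$.
Lemma~\ref{lem:average} therefore gives
\begin{align*}
\ep^{-1}Q(y+X\cdot\De u)&\rightharpoonup\cD+\theta\,|v-(X\cdot\bn)\bn|^2\omega,\\
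\ep^{-1}Q'(y+X\cdot\De u)&\rightharpoonup\cD'+\theta_0|v-(X\cdot\bn)\bn|^2\omega .
\end{align*}
Letting $X\to v$ in $L^2(\omega)$ yields $0\le\cD'\le2\cD$.

\textbf{Step 5: the energy balance.}
Only the work $\pp y{\varphi G}$ in~\eqref{eq:local} remains to be identified. We have
\[
\sum_aF_az_a=\lambda\sum_be_b\big(\Phi_b(U+z)-\Phi_b(U)\big)+O(|z|^2),\qquad
N'(u)z=N(u+z)-N(u)+O(z^2).
\]
The remainders contribute $O(\ep)$, and so does the term $\ep\rho_\ep F/S_\ep$ in $G$. By
Lemma~\ref{lem:L1}, the above differences divided by $\ep^2$ are bounded in
$L^2(0,T;L^1)$. They converge as measures to $\partial_t\Phi_b(\chi)$ and
$\partial_tN(\chi)$, and their integrals over $\Omega$ against $\varphi$ converge weakly in
$L^2(0,T)$. The costs $e_b$ converge uniformly, and $\rho_\ep/S_\ep\to\rho/S$ strongly in
$L^2(0,T)$. Hence
\[
\sum_a\pp{y_a}{\varphi G_a}\to\lambda\sum_b\int\varphi\,e_b\,\partial_t\Phi_b(\chi)
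-\sum_a\int\varphi\,p\,v_a\cdot\nu_a\dd\omega_a .
\]
This proves (W3). If $\lambda=0$, no sum over the channels is needed.

\textbf{Step 6: the pressure.}
Divide~\eqref{eq:drift} by $4S^n$ and sum over $n$. Since
$|S^{n+1}-S^n|\le C\|z^n\|_1$, the last two terms contribute $O(\ep)$. Thus
$\rho(t)=\sum_a\int_{\Omega\times[0,t]}(4S)^{-1}\dd\cQ_a'$, which is (W4). The
boundedness of $p$ and~\eqref{eq:rhobound} follow from~\eqref{eq:energy}. Finally, (W1)
and (W4) give
$\|\chi_a(t)-\chi_a(0)\|_1^2\le Ct\int_{\Omega\times[0,t]}|v_a|^2\dd\omega_a\le Ct\rho(t)$.
\end{proof}

\begin{remark}[Higher dimensions]
The restriction $d\le3$ enters only through Theorem~\ref{thm:RS}. A recent preprint of
Freguglia and Inversi~\cite{FI} extends that theorem to all dimensions.
\end{remark}

\subsubsection{Uniqueness}

In this subsection $\lambda=0$. This is the extreme case of a weak boundary, in which the
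image exerts no force. We adapt the relative energy method of Fischer, Hensel, Laux and
Simon~\cite{FHLS}, in the varifold form of Hensel and Laux~\cite{HL}. The new point is
that the pressure depends on the dissipation, including its defect.

Let $A(t)$, $0\le t\le T$, be open sets whose signed distance $s(x,t)$, negative inside,
is continuous. We call $A$ a \emph{regular flow with pressure} $p^*\in L^\infty(0,T)$ if
the following holds for some $\delta\in(0,\frac12)$. On $\{|s|<2\delta\}$, the function
$s$ is smooth in $x$, and $s,\nabla s,\nabla^2s$ are Lipschitz in $(x,t)$. For a.e.\ $t$,
the velocity $V=-\partial_ts$ satisfies $\theta V=-\sigma\Delta s+p^*$ on
$\partial A(t)$. The empty set is allowed, with $s\equiv1$.

A channel is \emph{well prepared} for $A(0)$ if $\chi(0)=1_{A(0)}$ and
$\omega^0=\cH^{d-1}|_{\partial A(0)}$. Such limits arise from $u^0=q(-s/\ep)$ with $s$
smoothly truncated, and these data satisfy (A3).

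Choose a smooth even function $\eta$, supported in $(-\delta,\delta)$, with $\eta(0)=1$
and $0\le\eta(s)\le1-s^2$ on its support. Choose a smooth odd nondecreasing function
$\vartheta$ that equals $s$ near $0$ and is constant for $s\ge\delta$. Set $V=0$ where
$|s|\ge\delta$, and define $\chi^*=1_A$, $\xi=\eta(s)\nabla s$, $X=V\xi$ and
\[
\cE_1=\int(1-\xi\cdot\nu)\dd\omega^t,\qquad
\cE_2=\int(\chi-\chi^*)\vartheta(s)\dd x,\qquad\cE=\cE_1+\cE_2 .
\]
We have $2(1-\xi\cdot\nu)=|\nu-\xi|^2+(1-|\nu|^2)+(1-|\xi|^2)$. The integrand of $\cE_2$
equals $|\chi-\chi^*||\vartheta|$, and $|\{|s|<b\}|\le Cb$ for $b>0$. Hence
\begin{equation}\label{eq:coercive}
\int\big(|\nu-\xi|^2+1-|\nu|^2+s^2\big)\dd\omega^t\le C\cE_1,\qquad
\|\chi-\chi^*\|_1^2\le C\cE_2 .
\end{equation}

\begin{lemma}[Stability in one channel]\label{lem:stability}
Let $\lambda=0$, and let $A$ be a regular flow with pressure $p^*$. Suppose that a
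channel satisfies \textup{(W1)--(W3)} with a bounded pressure $p$ and is well prepared
for $A(0)$. Then, for a.e.\ $t\in(0,T)$,
\[
\cE(t)+\int_{\Omega\times[0,t]}|v-X|^2\dd\omega+\cD(\Omega\times[0,t])
\le C\int_0^t\big(\cE+|p-p^*|^2\big).
\]
In particular, if $p=p^*$, then $\chi=1_A$, $\omega^t=\cH^{d-1}|_{\partial A(t)}$ and
$v=X$ for a.e.\ $t<T$, and $\cD=0$ on $\Omega\times[0,T)$.
\end{lemma}

\begin{proof}
Let $\psi=\partial_ts+X\cdot\nabla s$ and $\dot\xi=\partial_t\xi+(X\cdot\nabla)\xi$. On
$\{|s|<\delta\}$ we have $\psi=(1-\eta)\partial_ts$, so $\psi=O(s^2)$ and
$\nabla\psi=O(|s|)$ there. It follows that
\begin{equation}\label{eq:calibration}
\begin{gathered}
\dot\xi+(\nabla X)^{\mathsf T}\xi=\eta'\psi\nabla s+\eta\nabla\psi=O(|s|),\qquad
\xi\cdot\dot\xi=\eta\eta'\psi=O(s^2),\\
R:=p^*-\sigma\dv\xi-\theta V=O(|s|).
\end{gathered}
\end{equation}
Since $\cE_1=\omega^t(\Omega)-\int\chi\dv\xi$ and $\cE_1(0)=0$, (W1) and (W3) give
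\[
\sigma\cE_1(t)+\cD(\Omega\times[0,t])=\int_{\Omega\times[0,t]}
\big[-\theta|v|^2+(p-\sigma\dv\xi)\,v\cdot\nu-\sigma\,\partial_t\xi\cdot\nu\big]\dd\omega .
\]
We add two integrals that vanish. The first is the motion law tested with $X$:
\[
\int\big[\theta v\cdot X+\sigma\big(\dv X-\bn\cdot(\bn\cdot\nabla)X\big)
-pX\cdot\nu\big]\dd\omega=0 .
\]
The second is $\sigma\int\nu\cdot\dv(X\otimes\xi-\xi\otimes X)\dd\omega$, in which
$\nabla\chi$ is paired with a divergence-free field. Using $X=V\xi$ and
$\nu\otimes\nu=|\nu|^2\bn\otimes\bn$, the resulting integrand can be written as
\begin{align*}
&-\theta|v-X|^2+(v-X)\cdot\big[\theta V(\nu-\xi)+(p-p^*+R)\nu\big]
+\sigma(1-\xi\cdot\nu)\dv X\\
&-\sigma\nabla X:\big[(1-|\nu|^2)\bn\otimes\bn+(\nu-\xi)\otimes(\nu-\xi)\big]
-\sigma(\nu-\xi)\cdot\big(\dot\xi+(\nabla X)^{\mathsf T}\xi\big)-\sigma\xi\cdot\dot\xi .
\end{align*}
By~\eqref{eq:coercive},~\eqref{eq:calibration} and Young's inequality, its integral
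against $\omega^t$ is at most
$-\frac\theta2\int|v-X|^2\dd\omega^t+C\cE_1+C|p-p^*|^2$. Next, $\vartheta(s)$ vanishes
on $\partial A$, so (W1) gives
\[
\cE_2'=\int\vartheta\,(v-X)\cdot\nu\dd\omega^t
+\int(\chi-\chi^*)(\vartheta\dv X+\vartheta'\psi)\dd x
\le\frac\theta4\int|v-X|^2\dd\omega^t+C\cE .
\]
Adding the two estimates proves the inequality. The last assertion follows from
Gronwall's lemma and~\eqref{eq:coercive}.
\end{proof}

A \emph{classical solution} on $[0,T]$ consists of regular flows $A_1,\dots,A_K$ with the
common pressure
\[
p^*=\frac{\alpha(1-2m)\rho^*}{2S^*},\qquad
\rho^*(t)=\sum_a\int_0^t\frac{\theta_0}{4S^*}\int_{\partial A_a}V_a^2,
\]
where $S^*$ is computed from $\chi_a^*=1_{A_a}$. For $m=0$ this is~\eqref{eq:law} with $g_a=0$.

\begin{theorem}[Weak--strong uniqueness]\label{thm:unique}
Assume \textup{(A1)--(A3)} and $\lambda=0$, and let a classical solution exist on $[0,T]$.
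Every weak solution that is well prepared for the sets $A_a(0)$ coincides with it for
a.e.\ $t<T$, with multiplicity one and without defect. Consequently, for well-prepared
data the whole family satisfies $U_\ep(t)\to\chi^*(t)$ in $L^1$ and
$\rho_\ep(t)\to\rho^*(t)$ for $t<T$.
\end{theorem}

\begin{proof}
Let $Y(t)=\int_0^t(\sum_a\cE^{(a)}+|p-p^*|^2)$, where $\cE^{(a)}$ is the relative energy of
channel $a$. This function is bounded on $[0,T]$, so $Y\le C\sqrt Y$. Lemma~\ref{lem:stability}
and~\eqref{eq:coercive} give $|S-S^*|\le C\|\chi-\chi^*\|_1\le C\sqrt Y$. In each channel,
\[
\int|v|^2\dd\omega^t-\int_{\partial A}V^2
=\int(|v|^2-|X|^2)\dd\omega^t+\int|X|^2(1-\xi\cdot\nu)\dd\omega^t
+\int(\chi-\chi^*)\dv(|X|^2\xi)\dd x .
\]
By Lemma~\ref{lem:stability}, the $L^1(0,t)$ norm of the right side is at most
$C\sqrt{Y(t)}$. Also $\cD'(\Omega\times[0,t])\le2\cD(\Omega\times[0,t])\le CY(t)$. Now (W4)
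gives $|\rho-\rho^*|+|p-p^*|\le C\sqrt Y$. Hence $Y'\le CY$, and $Y\equiv0$. All
subsequential limits in Theorem~\ref{thm:main} therefore agree. Since $\rho_\ep$ is
monotone and $\rho^*$ is continuous, convergence holds at every $t<T$.
\end{proof}

\section{Consequences for numerical algorithms}\label{sec:algorithms}

\subsection{Loss of Separation}

For $\lambda=0$ the channels of the continuous model do not interact, and balls shrink
under mean curvature flow. The scheme behaves differently.

\begin{theorem}[The pressure closes a gap]\label{thm:gap}
Assume \textup{(A1)--(A3)} with $\lambda=0$, $m=0$ and $K\ge2$. Let $0<R_0<R_1<\frac14$.
Let $A_1(0)$ consist of two balls of radius $R_0$ whose centers are at distance $2R_1$,
and let $A_a(0)=\emptyset$ for $a\ge3$. For every $\delta>0$ there is a finite union
$A_2(0)$ of disjoint balls, of total volume less than $\delta$, with the following
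property. For every limit of well-prepared iterates there are times $0<t_1<t_2<\delta$
such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item for $t\le t_2$, the first phase consists of two balls with the original centers,
and these balls touch at time $t_2$;
\item on $(t_1,t_2)$, the limit of the original energy $\ep^{-1}E(U^n)$ agrees a.e.\ with
a strictly increasing function.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A_2(0)$ consist of $N_0=\lfloor b_0^{1/2-d}\rfloor$ balls of small radius $b_0$ with
disjoint closures. Their total volume is $O(b_0^{1/2})$, and they can be placed in any
given open set. Below, $c$ and $C$ do not depend on $b_0$. By (A2) we have
$c\le S\le\sqrt{C_0}$. So~\eqref{eq:rhobound} gives $0\le p\le Cb_0^{-1/2}$, which is less
than $\sigma/(2b_0)$ for small $b_0$.

Given the pressure $p$ of the limit, solve
\[
\theta b'=-\frac{\sigma(d-1)}b+p,\quad b(0)=b_0,\qquad
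\theta R'=-\frac{\sigma(d-1)}R+p,\quad R(0)=R_0 .
\]
Balls with these radii are regular flows with pressure $p$, as long as they neither vanish
nor touch. Up to that time they describe channels $2$ and $1$, by
Lemma~\ref{lem:stability}. The same lemma shows that the other channels stay empty.

Since $\theta b'\le-\sigma/(2b)$, the small balls vanish at a time $t_1\le Cb_0^2$. By (W4),
\[
\rho(t_1)\ge cN_0\int_0^{t_1}b^{d-1}b'^2\dd t\ge cN_0\int_0^{b_0}b^{d-2}\dd b\ge cb_0^{-1/2}.
\]
As $\rho$ is nondecreasing, $p\ge cb_0^{-1/2}$ for all $t\ge t_1$. Up to time $t_1$, the
radius $R$ changes by $O(b_0^{3/2})$. Afterwards $R'\ge cb_0^{-1/2}$ if $b_0$ is small. So
$R$ reaches $R_1$ at a time $t_2\le Cb_0^{1/2}$, which proves (i).

For a.e.\ $t'<t$, (W3) gives
$\sigma\omega_2^t(\Omega)\le\sigma\omega_2^{t'}(\Omega)
+(4\theta)^{-1}\int_{\Omega\times(t',t)}p^2\dd\omega_2$.
Letting $t'\uparrow t_1$ and using Gronwall's lemma, we find $\omega_2^t=0$ for a.e.\
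$t>t_1$. On $(t_1,t_2)$ the limit energy is therefore $\sigma$ times the perimeter of the
two growing balls. This proves (ii).
\end{proof}

By~\eqref{eq:rhobound}, for fixed initial data the pressure is $O(1/C_0)$ as
$C_0\to\infty$. Theorem~\ref{thm:gap} shows that no fixed $C_0$ makes it negligible for
all initial data.

\subsection{Schemes without Pressure}

Consider the following variants of~\eqref{eq:scheme}. None of them increases the cost of a step.
\begin{enumerate}[label=(S\arabic*)]
\item The stabilizer is centered, that is, $m=\frac12$.
\item The auxiliary variable is reset to $r^n=S^n$ before each step. This is a special
case of the relaxation of Jiang, Zhang and Zhao~\cite{JZZ}.
\item The factor $r^{n+1}/S^n$ is replaced by $1$. This is the linear stabilized
scheme~\cite{ShenYang}.
\end{enumerate}

\begin{theorem}[Convergence to Brakke flow]\label{thm:cure}
Assume \textup{(A1)--(A3)}. For each of \textup{(S1)--(S3)}, the phases and the energy
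measures converge along subsequences as in Theorem~\ref{thm:main}, and the limit satisfies
\textup{(W1)--(W3)} with $p\equiv0$. If $\lambda=0$, each channel is an integral Brakke
flow with mobility
\[
\frac\sigma\theta=\frac1{\alpha+\frac15+6j_\kappa/\tau}.
\]
That is, for all smooth $\varphi\ge0$ and all $0\le t_1<t_2$,
\[
\int\varphi\dd\omega^{t_2}-\int\varphi\dd\omega^{t_1}\le\int_{t_1}^{t_2}\!\!\int
\Big[\partial_t\varphi+\frac\sigma\theta\big(H\cdot\nabla\varphi-\varphi|H|^2\big)\Big]
\dd\omega^t\dd t .
\]
If in addition the data are well prepared for smooth sets, the whole family converges to
smooth mean curvature flow with this mobility, as long as that flow exists.
\end{theorem}

\begin{proof}
For (S1), the first assertion is Theorem~\ref{thm:main}. For (S2) and (S3), equation
\eqref{eq:step} holds with $\rho^n=0$, and for (S3) also with $\Pi_n=0$. The induction in
Proposition~\ref{prop:bounds} then needs only the decay of $E$ in a step between admissible
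fields. For (S2),~\eqref{eq:drift} shows that $r^{n+1}\ge S^{n+1}$ before the reset. Hence
\eqref{eq:modified} holds with $E$ in place of $\widetilde E$. For (S3), Taylor's formula
and~\eqref{eq:step} give
\[
E(U^{n+1})-E(U^n)=-\sum_a\int Q(z_a^n)+O(\ep\|z^n\|^2),
\]
which implies the same inequality for small $\ep$. The proofs of
Lemmas~\ref{lem:L1}--\ref{lem:average} and Steps~1--5 of Theorem~\ref{thm:main} now apply
with $\rho=0$.

Let $\lambda=0$, so that $\theta v=\sigma H$. Sum~\eqref{eq:onestep} over the steps between
$t_1$ and $t_2$, and divide by $\ep$. The measures converge at both end times. The transport
and work terms converge as before, because their spatial integrals are bounded in
$L^2(0,T)$. The lower limit of the dissipation is at least
$\int_{\Omega\times(t_1,t_2)}\varphi\dd\cQ$, and $\cQ\ge\theta|v|^2\omega$. This gives the
inequality. The last assertion follows from Lemma~\ref{lem:stability} with $p=p^*=0$.
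\end{proof}

\begin{remark}[Separation]
The support of a Brakke flow stays inside the level-set flow of its initial support, and
level-set flows of disjoint compact sets stay disjoint~\cite[Section~10]{Ilm94}. So for
(S1)--(S3) and $\lambda=0$, limit contours that start apart never meet, even after
singularities. In the sharp-interface limit, this is the kind of separation that the
method of~\cite{LSSG} is designed to provide.
\end{remark}

\begin{remark}[Effective time step]
For $\kappa=\lambda=0$ and $\Delta t=\tau\ep^2$, variant (S3) is the Allen--Cahn scheme
\[
\frac{u^{n+1}-u^n}{\Delta t}=\Delta u^{n+1}-\frac{W'(u^n)+\alpha(u^{n+1}-u^n)}{\ep^2}.
\]
Let $\alpha\ge2$ and $\Delta t/\ep^2\to\tau\in(0,\infty]$. By Theorem~\ref{thm:cure}, one
step advances mean curvature flow asymptotically by the time
\[
\frac{\Delta t}{1+(\alpha+\frac15)\Delta t/\ep^2}.
\]
For this scheme and the quartic potential, this establishes the $\ep^2$ time scale found
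in~\cite{DOSW}, together with its constant and the limit flow. The term $\frac15$ comes from
the shape of the layer. It is not visible in the algebraic rescaling
$\Delta t/(1+\alpha\Delta t/\ep^2)$ of the step (see~\cite{XLWB,LiWang}).
\end{remark}

\section{Conclusions}\label{sec:conclusion}

Under (A1)--(A3), we identified the sharp-interface limit of the stabilized SAV
segmentation scheme at steps that do not resolve the relaxation of the layer. The step
enters the limit only through the coefficient $\theta$, which tends to $\theta_0$ as
$\tau\to\infty$. This agrees with the insensitivity to large steps reported
in~\cite{LSSG}. The auxiliary variable adds a pressure that can close the gap between
neighboring structures although the modified energy decreases. Centering the stabilizer
removes this pressure. We have not treated spatial discretization or stabilization
constants below the bound in (A2), and uniqueness was proved only without image force.

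\end{document}
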